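# A thinning inequality for empirical likelihood weighting, with optimal error exponents under weak overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Fan introduced empirical likelihood weighting (ELW) as a stable replacement for inverse probability weighting (IPW). They compare the two methods through asymptotic variances, which need not exist when selection probabilities are small. We give a comparison at every sample size, for units selected independently with known probabilities. The sample can be randomly thinned so that the ELW weights are at least the conditional expectations of the IPW weights of the thinned sample, while no sample becomes more than 20 times as probable. Hence, for every non-negative, convex and non-increasing loss in the weights, the risk of ELW is at most 20 times that of IPW.

For independent and identically distributed data with outcomes in a compact set, this yields exponential error bounds. If the inverse probabilities have tails heavier than exponential throughout the outcome range, the exponents are exactly the best attainable by a consistent estimator based on the respondents' data and the total sample size. Under the same condition, the IPW and stabilized IPW estimators of a mean in $[0,1]$ have exponent zero for overestimation. If instead the probabilities are bounded away from 0 and 1, no estimator of a mean is optimal at every distribution. Exponential bounds are also given for common fixed-size designs.

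## 1 Introduction

Inverse probability weighting (Horvitz and Thompson, 1952) is the usual correction for unequal selection in surveys, missing data problems and policy evaluation. When selection probabilities accumulate near zero, the IPW estimator can converge slowly and have a non-normal limit (Khan and Tamer, 2010; Ma and Wang, 2020). Liu and Fan (2021) proposed weights that maximize a biased-sample empirical likelihood. They proved that the resulting ELW estimator has an asymptotic variance no larger than those of IPW and stabilized IPW (SIPW). Their theorem needs the inverse probability to be integrable, whereas the largest gains in their missing data simulations occur when it is not.

This suggests two questions.

**Problem A (Finite samples).** Do error bounds for IPW transfer to ELW, whatever the sample size and the selection probabilities?

**Problem B (Gross errors).** How quickly does the probability of an error of fixed size decay for ELW, and can another consistent estimator do better?

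Three lines of earlier work are relevant. The first obtains exponential bounds by shrinking the inverse probabilities (Neu, 2015; Metelli et al., 2021; Sakhi et al., 2024). The amount of shrinkage is a tuning parameter, and a fixed amount leaves a fixed bias.

The second applies empirical likelihood to importance weights. Kallus and Uehara (2019) establish boundedness and asymptotic efficiency. Karampatziakis et al. (2020), whose estimator is the closest to ELW, prove a finite-sample bias bound for bounded weights.

The third concerns large deviations. Bahadur (1960) bounded the error exponent of every consistent estimator. Kester and Kallenberg (1986) showed that, for errors of fixed size, maximum likelihood attains the bound in exponential families with a convex parameter space, and that in curved families an optimal estimator generally does not exist. Empirical likelihood tests have related optimality properties (Kitamura, 2001; Kitamura et al., 2012), and Otsu (2011) gives conditions under which empirical likelihood estimators have exponentially small error probabilities. Hult and Nyquist (2016) prove a Sanov theorem for importance-weighted empirical measures, assuming exponential moments of all orders.

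In this paper, we answer both questions for the unmodified ELW estimator.

1. Under independent selection, every non-negative, convex and non-increasing loss in the weights has ELW risk at most 20 times its IPW risk (Theorem 1). For non-negative outcomes, underestimation is the error that IPW controls well. ELW inherits this control, and for bounded outcomes shift-equivariance extends it to overestimation.
2. For independent and identically distributed data with outcomes in a compact set, the ELW distribution satisfies a Sanov-type upper bound. Under a weak overlap condition (Condition 1), its rate function is optimal among consistent estimators, simultaneously for all continuous functionals (Theorem 2). For a bounded mean, and under a support assumption, we find the necessary and sufficient condition for optimality (Theorem 3).
3. Under Condition 1, IPW, SIPW and their versions with a non-random vanishing threshold overestimate a mean in $[0,1]$ with probabilities that are not exponentially small (Proposition 1). Under strict overlap, no estimator of the mean is optimal at every distribution (Proposition 2).

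Throughout, the selection probabilities are known. Optimality refers to estimators that use what enters the ELW likelihood, namely the respondents' data and the total sample size.

Section 2 treats missing data, and Section 3 treats unequal probability sampling. Section 4 gives an example, and Section 5 discusses limitations. The proofs are in the supplementary material at the end.

## 2 Empirical likelihood weighting for missing data

Let $(Z_i,D_i)$, $1\le i\le N$, be independent copies of $(Z,D)$, where $Z$ has law $R_0$, $D\in\{0,1\}$, and $\pi=\pi(Z)=\mathrm{pr}(D=1\mid Z)\in(0,1]$. The observation $O_i$ is $Z_i$ if $D_i=1$ and a blank otherwise. Write
$$
\pi_i=\pi(Z_i),\qquad W_i=D_i/\pi_i,\qquad V_i=W_i-1,\qquad S=\{i:D_i=1\},\qquad n=|S|.
$$
For $B\subset\{1,\dots,N\}$, let $\check p(B)$ be the vector with entries $1\{i\in B\}/(N\pi_i)$. The IPW estimator of $\theta_0(g)=\mathbb E\,g(Z)$ is $\hat\theta_{\rm IPW}(g)=\sum_i\check p_i(S)g(Z_i)$.

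### 2.1 ELW estimator

The ELW weights of Liu and Fan (2021) vanish outside $S$ and satisfy
$$
\hat p_i=\frac{1-\hat\alpha}{N\{n/N+(1-n/N)\pi_i-\hat\alpha\}},\qquad i\in S,
$$
where $\hat\alpha$ makes them positive with sum 1. They equal $1/n$ if all observed $\pi_i$ coincide. The estimator is $\hat\theta_{\rm ELW}(g)=\sum_i\hat p_ig(Z_i)$. If $S$ is empty, we set $\hat p=0$ and $\hat\theta_{\rm ELW}(g)=g(z_0)$ for a fixed point $z_0$.

It is convenient to use the parametrization in Karampatziakis et al. (2020). Put
$$
w_i(s)=\frac1{\pi_i+s(1-\pi_i)},\qquad G(s)=\sum_{i=1}^ND_iw_i(s)-N.
$$
Suppose some observed $\pi_i$ is less than 1. Substituting $\hat s=1-(1-n/N)/(1-\hat\alpha)\le1$ gives $\hat p_i=w_i(\hat s)/N$ on $S$, and $G(\hat s)=0$. The function $G$ is strictly decreasing on the interval where the observed $w_i$ are positive, so $\hat s$ has the sign of $G(0)$. Therefore
$$
\begin{aligned}
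G(0)\le0&\ \Longrightarrow\ \hat p_i\ge D_i/(N\pi_i)\ \text{ for all }i,\\
G(0)>0&\ \Longrightarrow\ \hat p_i=D_iw_i(\hat s)/N,\quad \hat s\in(0,1],\quad G(\hat s)=0.
\end{aligned}\tag{1}
$$
The remaining samples, in which no observed $\pi_i$ is less than 1, satisfy the first line.

### 2.2 Finite-sample properties

When $\hat s>0$, the ELW weight of unit $i$ is the expected IPW weight it would have if it were retained with probability $\pi_iw_i(\hat s)$. This suggests a comparison by coupling and Jensen's inequality, as in Hoeffding (1963). The difficulty is that $\hat s$ depends on the sample, so thinning distorts the design. Thinning at a suitable random level above $\hat s$ keeps the distortion bounded.

**Theorem 1.** *Let $D_1,\dots,D_N$ be independent Bernoulli variables with fixed means $\pi_i\in(0,1]$.*

*(a) There is a random subsample $S^*\subset S$ such that*
$$
\mathbb E\{\check p_i(S^*)\mid S\}\le\hat p_i\quad\text{for all }i,\qquad
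\mathrm{pr}(S^*=B)\le20\,\mathrm{pr}(S=B)\quad\text{for all }B.
$$

*(b) If $\Phi:[0,\infty)^N\to[0,\infty)$ is convex and is non-increasing in each coordinate, then*
$$
\mathbb E\,\Phi(\hat p)\le20\,\mathbb E\,\Phi\{\check p(S)\}.
$$

The theorem applies to missing data by conditioning on the $Z_i$. The thinning is used only in the proof; the estimator is not randomized.

For example, let $\mathcal G$ be a countable class of $[0,1]$-valued functions that is closed under $g\mapsto1-g$. Let $\varphi\ge0$ be convex and non-decreasing. Since $\hat\theta_{\rm ELW}(1-g)=1-\hat\theta_{\rm ELW}(g)$, the largest absolute error over $\mathcal G$ equals the largest underestimation. Theorem 1 thus gives
$$
\mathbb E\,\varphi\Big(\sup_{g\in\mathcal G}|\hat\theta_{\rm ELW}(g)-\theta_0(g)|\Big)
\le20\,\mathbb E\,\varphi\Big(\sup_{g\in\mathcal G}\{\theta_0(g)-\hat\theta_{\rm IPW}(g)\}_+\Big).
$$
The left side is two-sided, while the right side ignores the overshoots that make IPW unstable. The constant does not depend on $\mathcal G$, so the inequality also serves for weighted optimization problems.

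An exponential loss gives, for every $g\ge0$,
$$
\mathbb E\exp\{-N\hat\theta_{\rm ELW}(g)\}\le20\,L(g)^N,\qquad
L(g)=\mathbb E\,e^{-Wg}=\mathbb E(1-\pi+\pi e^{-g/\pi}).\tag{2}
$$

### 2.3 Large-sample properties

For the rest of Section 2, assume $0<\pi<1$. Let the outcome $Y$ be a function of $Z$ with values in a compact metric space $\mathcal Y$. Denote its law by $F$, and put $\hat F=\sum_i\hat p_i\delta_{Y_i}$, with the above convention for an empty sample. Distributions on $\mathcal Y$ carry the weak topology. For such a distribution $H$, define
$$
J(H)=\sup_g\Big\{-\int g\,dH-\log L(g)\Big\},
$$
where $g$ ranges over the non-negative continuous functions of the outcome.

Let $\mathcal R$ consist of the laws of $Z$ whose density with respect to $R_0$ is bounded above and away from zero. Let $F_R$ be the law of $Y$ under $R\in\mathcal R$. An *estimator* is a function of $O_1,\dots,O_N$. It is *consistent* for a functional $\theta$ if it converges in probability to $\theta(F_R)$ under every $R\in\mathcal R$. The *exponent* of a sequence of error events $A_N$ is $\liminf_N\{-N^{-1}\log\mathrm{pr}(A_N)\}$.

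**Condition 1.** For every non-empty open set $U\subset\mathcal Y$,
$$
\limsup_{u\downarrow0}\ u\log\mathrm{pr}(\pi\le u,\ Y\in U)=0.\tag{3}
$$

This says that $1/\pi$ has no exponential moment on any part of the outcome range. It covers polynomial tails of any order, and logistic or probit scores with a normally distributed index, provided that each $\mathrm{pr}(Y\in U\mid\pi\le u)$ is bounded below by a power of $u$ near zero. In particular, it can hold when all moments of $1/\pi$ are finite.

**Theorem 2.** *Let $\theta$ be a continuous map from the distributions on $\mathcal Y$ to a metric space with metric $d$.*

*(a) We have $J(H)>0$ for $H\ne F$. For every closed set $\mathcal C$,*
$$
\limsup_N N^{-1}\log\mathrm{pr}(\hat F\in\mathcal C)\le-\inf_{\mathcal C}J,
$$
*and $\theta(\hat F)$ is consistent. If $\mathcal C$ is also convex, then $\mathrm{pr}(\hat F\in\mathcal C)\le20\exp(-N\inf_{\mathcal C}J)$ for every $N$.*

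*(b) Under Condition 1, every consistent estimator $\tilde\theta$ and every open set $A$ satisfy*
$$
\liminf_N N^{-1}\log\mathrm{pr}(\tilde\theta\in A)\ge-\inf\{J(H):\theta(H)\in A\}.
$$

*(c) Under Condition 1, for all but countably many $\varepsilon>0$,*
$$
-N^{-1}\log\mathrm{pr}\big[d\{\theta(\hat F),\theta(F)\}\ge\varepsilon\big]\longrightarrow
\inf\big\{J(H):d\{\theta(H),\theta(F)\}\ge\varepsilon\big\},
$$
*and no consistent estimator has a larger exponent for this error.*

The last statement in (a) is an analogue of the bound of Csiszár (1984) for the empirical distribution. Part (c) covers trimmed means, as well as minimizers of a continuous loss over a compact parameter set when the minimizer is unique for every $H$. The same weights are optimal for all these functionals, and $\varepsilon$ need not be small.

For a mean there are no exceptional error sizes below, and the condition for optimality can be identified exactly. Let $0\le Y\le1$, $\theta_0=\mathbb EY$, and
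$$
I(m)=\sup_{\lambda\ge0}\{-\lambda m-\log L_\lambda\},\qquad L_\lambda=\mathbb E(1-\pi+\pi e^{-\lambda Y/\pi}).
$$

**Theorem 3.** *Let $0<m<\theta_0$.*

*(a) For every $N$, $\mathrm{pr}(\hat\theta_{\rm ELW}\le m)\le20e^{-NI(m)}$, and $I(m)>0$.*

*Suppose also that $\mathrm{pr}(\pi<\delta,Y<\delta)>0$ for every $\delta>0$.*

*(b) We have $-N^{-1}\log\mathrm{pr}(\hat\theta_{\rm ELW}\le m)\to I(m)$.*

*(c) No consistent estimator has a larger exponent for $\{\tilde\theta\le m\}$ if and only if (3) holds for $U=[0,\delta)$ and every $\delta>0$.*

The statements for overestimation follow on replacing $Y$ by $1-Y$.

### 2.4 IPW-type estimators and strict overlap

Let $b_N\to0$ be non-random. Consider any weights $0\le\omega_i\le W_i$ that equal $W_i$ whenever $\pi_i>b_N$. These include unmodified, trimmed and thresholded weights.

**Proposition 1.** *Suppose $0\le Y\le1$ and (3) holds for $U=(1-\delta,1]$ and every $\delta>0$. Let $\tilde\theta$ be $N^{-1}\sum\omega_iY_i$ or $\sum\omega_iY_i/\sum\omega_i$. Then $N^{-1}\log\mathrm{pr}(\tilde\theta\ge m)\to0$ for every $m\in(\theta_0,1)$.*

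It follows that Theorem 1(b) fails for the SIPW weights with any constant, although they too sum to 1. The next result shows that the conclusion of Theorem 2 has no counterpart under strict overlap.

**Proposition 2.** *Suppose $\pi$ is bounded away from 0 and 1, and $Y\in[0,1]$ is not degenerate. Put $m=\theta_0$. There are laws $R_\pm\in\mathcal R$ with means $\theta_-<m<\theta_+$, and consistent estimators $\tilde\theta_\pm$, such that every estimator $\tilde\theta$ has at least one of the following defects:*

- *under $R_+$, its exponent for $\{\tilde\theta\le m\}$ is strictly smaller than that of $\tilde\theta_+$;*
- *under $R_-$, its exponent for $\{\tilde\theta\ge m\}$ is strictly smaller than that of $\tilde\theta_-$.*

## 3 Extension to unequal probability samplings

Now let $g_1,\dots,g_N\ge0$ be a fixed population with mean $\theta_0$. Let $D_i$ count the draws of unit $i$, and assume $\pi_i=\mathbb ED_i\in(0,1]$. Following Liu and Fan (2021), each draw receives a weight given by the formula in Section 2.1. If $\hat p_i$ denotes the total weight of unit $i$, then (1) still holds for the designs below.

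**Condition 2.** The sample size $n=\sum D_i$ is fixed, and $\mathbb E\prod_iz_i^{D_i}\le\exp\{\sum_i\pi_i(z_i-1)\}$ for all $z_i>0$.

Sampling with replacement satisfies this condition, because its generating function is $(\sum\pi_iz_i/n)^n$.

So does every fixed-size strongly Rayleigh design, that is, one whose generating function $f$ has no zero with all coordinates in the open upper half-plane. Indeed, for positive $z$, the monic polynomial $t\mapsto f(z_1+t,\dots,z_N+t)$ then has $n$ negative roots $-r_j$. Their sum is $-\sum\pi_iz_i$, and $f(z)=\prod r_j\le\exp\sum(r_j-1)$. Conditional Poisson, Sampford and fixed-order pivotal sampling are strongly Rayleigh (Brändén and Jonasson, 2012).

**Theorem 4.** *Let $\lambda\ge0$.*

*(a) Under Poisson sampling,*
$$
\mathbb E\,e^{-\lambda N\hat\theta_{\rm ELW}}\le(1+e)\,\mathbb E\,e^{-\lambda N\hat\theta_{\rm IPW}}.
$$

*(b) Under Condition 2,*
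$$
\mathbb E\,e^{-\lambda N\hat\theta_{\rm ELW}}\le(1+e^2)\exp\Big\{-\sum_i\pi_i(1-e^{-\lambda g_i/\pi_i})\Big\}.
$$

Part (a) lowers the constant 20 to $1+e$ in (2) and in Theorems 2(a) and 3(a). From (b), Markov's inequality and $1-e^{-x}\ge x-x^2/2$, we obtain for every $\varepsilon>0$
$$
\mathrm{pr}(\hat\theta_{\rm ELW}\le\theta_0-\varepsilon)\le(1+e^2)\exp\Big(-\frac{N\varepsilon^2}{2B_{gg}}\Big),\qquad B_{gg}=\frac1N\sum_i\frac{g_i^2}{\pi_i}.
$$

## 4 An example

Liu and Fan (2021) simulate propensity scores from $\mathrm{pr}(\pi\le u)=u^{\gamma-1}$ with $\gamma=1.5$ and $2.5$. Combine these scores with an independent binary outcome of mean $\theta_0\in(0,1)$. Condition 1 holds with $\mathcal Y=\{0,1\}$ for every $\gamma>1$. Thus ELW has the optimal exponent in both directions, whereas SIPW has exponent zero in both.

For $1<\gamma<2$, a change of variable gives, as $\lambda\downarrow0$,
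$$
L_\lambda-1+\lambda\theta_0=\theta_0(\gamma-1)\lambda^\gamma\int_\lambda^\infty\frac{e^{-x}-1+x}{x^{\gamma+1}}\,dx\sim\frac{\theta_0\Gamma(2-\gamma)}{\gamma}\lambda^\gamma .
$$
Taking convex conjugates, as $\varepsilon\downarrow0$,
$$
I(\theta_0-\varepsilon)\sim\frac{\gamma-1}{\gamma}\,\{\theta_0\Gamma(2-\gamma)\}^{-1/(\gamma-1)}\,\varepsilon^{\gamma/(\gamma-1)}.
$$
At $\gamma=1.5$, the best possible exponent is therefore cubic in the error.

For $\gamma>2$, a second-order expansion gives $I(\theta_0-\varepsilon)\sim\varepsilon^2/\{2\,\mathrm{Var}(WY)\}$. Here $\mathrm{Var}(WY)$ is the asymptotic variance of IPW, which exceeds that of ELW. The normal approximation thus overstates the exponent of ELW, and no consistent estimator attains the exponent that it suggests.

## 5 Discussion

The thinning argument uses a particular feature of the likelihood of Liu and Fan (2021): all nonrespondents form a single cell, and every other observation has $W\ge1$. As a result, all the weights move in the same direction as $s$ varies. Our results do not cover general importance weights, which may lie in $(0,1)$.

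Several questions remain. We do not know the best constant in Theorem 1. We have not treated estimated propensity scores, and we do not claim optimality for the bounds under fixed-size designs. Finally, an estimator that uses the nonrespondents' covariates or propensity scores has more information, and Theorem 2(b) does not apply to it.

## Supplementary material

### S1 Proof of Theorem 1

Part (b) follows from (a), monotonicity and Jensen's inequality:
$$
\mathbb E\Phi(\hat p)\le\mathbb E\Phi[\mathbb E\{\check p(S^*)\mid S\}]\le\mathbb E\Phi\{\check p(S^*)\}\le20\,\mathbb E\Phi\{\check p(S)\}.
$$
We prove (a) in four steps.

**Step 1: the thinning.** For $0\le s<1$, put
$$
x_i=x_i(s)=\frac1{1+sV_i},\qquad \zeta(s)=\sum_{i=1}^N(x_i-1)=-\frac{s}{1-s}\,G(s).
$$
Thus $x_i=\pi_iw_i(s)\in(0,1]$ for $i\in S$, a formula that also makes sense at $s=1$. For $i\notin S$, we have $x_i=1/(1-s)$.

If $G(0)\le0$, let $S^*=S$. Otherwise choose a level $\sigma\ge\hat s$ as follows. If $n=N$, take $\sigma=\hat s=1$. If $n<N$, then $G(1)<0$, so $\zeta$ increases from 0 to $\infty$ on $[\hat s,1)$. In this case draw $\sigma$ with density $2\zeta'e^{-2\zeta}$ on that interval.

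Given $S$ and $\sigma$, retain each $i\in S$ independently with probability $x_i(\sigma)$. The expected value of $\check p_i(S^*)$ is then $D_iw_i(\sigma)/N\le D_iw_i(\hat s)/N$. Together with (1), this proves the first assertion of (a).

**Step 2: the law of $S^*$.** Fix $B$, and write $\nu(A)=\mathrm{pr}(S=A)$. Sampled units satisfy $\pi_i(1-x_i)=(1-\pi_i)sx_i$. For a sample $A\supset B$ thinned at level $s$, it follows that
$$
\nu(A)\prod_{i\in B}x_i\prod_{i\in A\setminus B}(1-x_i)=\nu(B)\,s^{|A\setminus B|}\prod_{i\in A}x_i .\tag{4}
$$
The case $G(0)\le0$ contributes at most $\nu(B)$ to $\mathrm{pr}(S^*=B)$. By (4) with $s=1$, so does the case $G(0)>0$, $n=N$.

For $s<1$, the right side of (4) equals
$$
\nu(B)\,s^{|A\setminus B|}(1-s)^{N-|A|}\prod_{i=1}^Nx_i.
$$
Let $U_i$, $i\notin B$, be independent and uniform on $(0,1)$, and let $S_s=B\cup\{i\notin B:U_i\le s\}$. Then $\mathrm{pr}(S_s=A)=s^{|A\setminus B|}(1-s)^{N-|A|}$. With $h(x)=xe^{1-x}\le1$, we also have $e^{-\zeta}\prod x_i=\prod h(x_i)$. Summing over $A$ gives
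$$
\mathrm{pr}(S^*=B)\le\nu(B)\bigg[2+\int_0^1\mathbb E\Big\{2\zeta'e^{-\zeta}\,1\{G(0)>0,\ \hat s<s\}\prod_{i=1}^Nh(x_i)\Big\}ds\bigg].\tag{5}
$$
Inside the expectation, everything is computed from the sample $S_s$, and $\zeta'$ is the derivative with the sample held fixed.

**Step 3: a bound on the density.** The identities $sx_i'=-x_i(1-x_i)$ and $sV_i=(1-x_i)/x_i$ give
$$
s\zeta'=\zeta+\sum_i(1-x_i)^2,\qquad \zeta=-sG(0)+\sum_i\frac{(1-x_i)^2}{x_i}.
$$
On the event in (5), therefore, $0\le\zeta\le\sum_i(1-x_i)^2/x_i$. Since $t/(1+t)$ is increasing and subadditive,
$$
\zeta e^{-\zeta}\le\frac{\zeta}{1+\zeta}\le\sum_i\frac{(1-x_i)^2}{1-x_i+x_i^2}.
$$
The last denominator is at least $3/4$, and at least 1 when $x_i\ge1$. Hence
$$
2s\zeta'e^{-\zeta}\le\frac{14}3\sum_{i\in S_s}(1-x_i)^2+4\sum_{i\notin S_s}(1-x_i)^2 .
$$
Since $h\le1$, the integral in (5) is at most $\frac{14}3T_1+4T_2$, where
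$$
T_1=\mathbb E\int_0^1\prod_{i\in S_s}h(x_i)\sum_{i\in S_s}(1-x_i)^2\,\frac{ds}s,
$$
and $T_2$ is the same expression with the complement of $S_s$ in place of $S_s$.

**Step 4: the two integrals.** For a fixed sample,
$$
s\frac{d}{ds}\log h(x_i)=-(1-x_i)^2.\tag{6}
$$
The process $\prod_{i\in S_s}h(x_i)$ starts at 1, is non-negative, and has no upward jumps. By (6), the integrand of $T_1$ is minus its derivative between jumps. Thus $T_1\le1$.

For $T_2$, let $k=N-|B|$, which we may assume is positive. Put $\rho=1-h\{1/(1-s)\}$. It increases from 0 to 1 and equals $1-2/e$ at $s=1/2$. The number of units outside $S_s$ is binomial with parameters $k$ and $1-s$. The binomial generating function and (6) give
$$
T_2=\int_0^1k(1-s)\{1-(1-s)\rho\}^{k-1}\,d\rho .
$$
For $s\le1/2$, the integrand is at most $k(1-\rho/2)^{k-1}$, whose integral is at most 2. For $s>1/2$, it is at most $1/\rho$, because $kt(1-t)^{k-1}\le1$ on $[0,1]$. Hence $T_2\le2-\log(1-2/e)<10/3$.

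The bracket in (5) is therefore at most $2+14/3+40/3=20$. ∎

### S2 Two lemmas

Let $P_R$ be the law of one observation under $R$. Write $P=P_{R_0}$ and $\beta=\mathrm{pr}(D=0)>0$. Let $K(R)=\mathrm{KL}(P_R\|P)$, which is convex in $R$. If $r=dR/dR_0$, then
$$
K(R)=\mathbb E(\pi r\log r)+\beta_R\log(\beta_R/\beta),\qquad\beta_R=1-\mathbb E(\pi r).\tag{7}
$$

The first lemma is Bahadur's change of measure.

**Lemma 1.** *Let $Q_0,Q_1$ be laws with $\mathrm{KL}(Q_1\|Q_0)<\infty$. If $Q_1^N(A_N)\ge1/2$ along a subsequence, then $\liminf N^{-1}\log Q_0^N(A_N)\ge-\mathrm{KL}(Q_1\|Q_0)$ along that subsequence.*

*Proof.* Fix $a>\mathrm{KL}(Q_1\|Q_0)$. The event $E_N$ that the log-likelihood ratio is at most $Na$ has $Q_1^N$-probability tending to 1. Moreover, $Q_0^N(A_N)\ge e^{-Na}Q_1^N(A_N\cap E_N)$. ∎

The second lemma places mass where it is almost never observed, an idea that goes back to Bahadur and Savage (1956).

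**Lemma 2.** *Let $g=g(Y)\ge0$ be bounded, and suppose (3) holds for $U=\{g<\delta\}$ and every $\delta>0$. Put $L=L(g)$, $r_0=e^{-g/\pi}/L$ and $\mu=\mathbb E(r_0g)$. For every $\varepsilon>0$, some $R\in\mathcal R$ satisfies*
$$
\mathbb E_R\,g<\mu+\varepsilon,\qquad K(R)<-\mu-\log L+\varepsilon .
$$

*Proof.* The missing mass of $r_0$ is
$$
\ell=1-\mathbb Er_0=L^{-1}\mathbb E\{(1-\pi)(1-e^{-g/\pi})\}\in[0,1].\tag{8}
$$
Let $A=\{\pi\le u,\ g<\varepsilon/2\}$ and $q=\mathrm{pr}(A)$. Let $u\downarrow0$ along a sequence with $u\log q\to0$. The probability density $r=r_0+\ell1_A/q$ is bounded, and $\mathbb E(rg)\le\mu+\varepsilon/2$.

Since $0\le\mathbb E\{\pi(r-r_0)\}\le u$ and $\mathbb E(\pi r_0)=1-\beta/L$, we have $\beta_R\to\beta/L$. On $A$, we have $r\le2/(Lq)$, so
$$
\mathbb E(1_A\,\pi r\log r)\le u\log\{2/(Lq)\}\to0 .
$$
Since $q\to0$, bounded convergence gives
$$
\mathbb E(1_{A^c}\,\pi r\log r)\to\mathbb E(\pi r_0\log r_0)=-\mu-(1-\beta/L)\log L .
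$$
By (7), $\limsup K(R)\le-\mu-\log L$.

Finally, fix a small $u$ in the sequence and mix $R$ with a small proportion of $R_0$. This bounds the density away from zero and changes $\mathbb E_R\,g$ by less than $\varepsilon/2$. By convexity, it does not increase $K$. ∎

### S3 Proof of Theorem 2

(a) If $H\ne F$, there is a continuous $g\ge0$ with $\int g\,dH<\int g\,dF$. Dominated convergence gives $-t^{-1}\log L(tg)\to\int g\,dF$ as $t\downarrow0$. Hence $J(H)>0$.

Put $\psi(H,g)=-\int g\,dH-\log L(g)$. By (2) and Markov's inequality,
$$
\mathrm{pr}\{\psi(\hat F,g)\ge a\}\le20e^{-Na}.\tag{9}
$$
A closed set $\mathcal C$ is compact. If $a<\inf_{\mathcal C}J$, then finitely many of the open sets $\{\psi(\cdot,g)>a\}$ cover $\mathcal C$. Now (9) gives the asymptotic bound.

Since $J$ is lower semicontinuous, $\inf_{\mathcal C}J>0$ whenever $F\notin\mathcal C$. The same argument applies under each $R\in\mathcal R$, which proves consistency.

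The function $\psi$ is continuous and affine in $H$, and continuous and concave in $g$. For compact convex $\mathcal C$, the minimax theorem of Sion (1958) gives $\inf_{\mathcal C}J=\sup_g\min_{H\in\mathcal C}\psi(H,g)$. Apply (9) with $a=\min_{H\in\mathcal C}\psi(H,g)$ and optimize over $g$.

(b) Since $L(g)\ge\beta$, the function $J$ is finite. We claim that every point $(H,J(H))$ lies in the closure of the convex set
$$
\mathcal A=\{(F_R,t):R\in\mathcal R,\ t\ge K(R)\}.
$$
If not, the Hahn–Banach theorem gives a continuous function $g$ and a number $c$ with
$$
\int g\,dH+cJ(H)<\inf_{(H',t)\in\mathcal A}\Big(\int g\,dH'+ct\Big).
$$
On $\mathcal A$, the coordinate $t$ is non-negative and unbounded above. Thus $c\ge0$, and the inequality persists if $c$ is increased slightly. After rescaling and shifting $g$, we may take $c=1$ and $\min g=0$.

Each set $\{g<\delta\}$ is then non-empty and open. By Lemma 2, the right side is at most $-\log L(g)$. This contradicts the definition of $J(H)$ and proves the claim.

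Now let $\theta(H)\in A$ and $\varepsilon>0$. By the claim and the continuity of $\theta$, some $R\in\mathcal R$ has $\theta(F_R)\in A$ and $K(R)<J(H)+\varepsilon$. Consistency gives $P_R^N(\tilde\theta\in A)\to1$. Lemma 1 completes the proof of (b).

(c) Call the displayed infimum $j(\varepsilon)$. By (a), the exponent of ELW is at least $j(\varepsilon)$. Apply (b) to the complement of the closed ball of radius $\varepsilon$. For every consistent estimator, including ELW, the upper limit of $-N^{-1}$ times the log error probability is at most $j(\varepsilon+)$. Since $j$ is monotone, $j(\varepsilon+)=j(\varepsilon)$ outside a countable set. ∎

### S4 Proof of Theorem 3

Define $dQ_\lambda=e^{-\lambda WY}dP/L_\lambda$ and $m_\lambda=\mathbb E_{Q_\lambda}(WY)$. Since $WY\ge0$ has an atom at zero, $m_\lambda$ decreases continuously from $\theta_0$ to 0. Also,
$$
\mathrm{KL}(Q_\lambda\|P)=-\lambda m_\lambda-\log L_\lambda=I(m_\lambda),
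$$
which is positive for $\lambda>0$. The function $I$ is finite and convex on $(0,\infty)$, and hence continuous there.

(a) Apply (2) to $g=\lambda Y$ and use Markov's inequality.

(b) Choose $\lambda$ with $m_\lambda<m$. Let $Q$ be $Q_\lambda$ conditioned on $W\le1/c$. As $c\downarrow0$, we have $\mathbb E_Q(WY)\to m_\lambda$ and $\mathrm{KL}(Q\|P)\to I(m_\lambda)$. For small $c$, choose $m'\in(\mathbb E_Q(WY),m)$, and then $\delta\in(0,c)$ with $m'/(1-\delta/c)+\delta<m$. Consider the event
$$
\max_{i<N}W_i\le1/c,\qquad \frac1N\sum_{i<N}W_iY_i<m',\qquad D_N=1,\quad\pi_N<\delta,\quad Y_N<\delta .
$$
The requirements on the last unit have a fixed positive probability. By Lemma 1 applied to the other units, the event has probability at least $\exp\{-N\,\mathrm{KL}(Q\|P)-o(N)\}$.

On this event, positivity of $\hat p_N$ gives $\hat s(1-\pi_N)>-\delta$. Every other respondent has $\pi_i\ge c>\pi_N$, so
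$$
\pi_i+\hat s(1-\pi_i)\ge\pi_i-\delta\ge\pi_i(1-\delta/c).
$$
Consequently $\hat\theta_{\rm ELW}\le m'/(1-\delta/c)+\delta<m$. Letting $c\downarrow0$ and then $m_\lambda\uparrow m$ gives a lower bound that matches (a).

(c) Suppose (3) holds for all the sets $[0,\delta)$. Take $m_\lambda<m$ and apply Lemma 2 to $g=\lambda Y$, for which $\mu=\lambda m_\lambda$. For small $\varepsilon$, it gives $R\in\mathcal R$ with $\mathbb E_RY<m$ and $K(R)<I(m_\lambda)+\varepsilon$. By Lemma 1 and the continuity of $I$, no consistent estimator has an exponent above $I(m)$.

Conversely, suppose (3) fails for some $\delta$. Then there is $\kappa>0$ with $\mathrm{pr}(\pi\le u,Y<\delta)\le e^{-\kappa/u}$ for all small $u$. Choose $\lambda$ with $m_\lambda=m$. The function
$$
\chi(\eta)=\eta-\lambda m-\log\mathbb E\,e^{W(\eta-\lambda Y)}
$$
is finite and differentiable for $\eta<\min(\kappa,\lambda\delta)$. We have $\chi(0)=I(m)$. Moreover, $\chi'(0)$ is the quantity (8) for $g=\lambda Y$, which is positive.

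Fix $\eta>0$ with $\chi(\eta)>I(m)$. The estimator $\tilde\theta=N^{-1}\sum(W_iY_i-\eta V_i/\lambda)$ is consistent. By Markov's inequality, $\mathrm{pr}(\tilde\theta\le m)\le e^{-N\chi(\eta)}$. ∎

### S5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $m'\in(m,1)$ and $a>0$ with $am'/(1+a)>m$. Let $A=\{\pi\le u,Y>m'\}$, $q=\mathrm{pr}(A)$ and $\tau=a\,\mathbb E(\pi\mid A)\le au$. For small $u$, define a law for one observation by
$$
dQ/dP=1-\tau+aD1_A/q .
$$
This density is at most $(1+a)/q$. It exceeds 1 only on a set of $Q$-probability at most $(1+a)u$. Hence
$$
\mathrm{KL}(Q\|P)\le(1+a)u\log\{(1+a)/q\},
$$
which can be made arbitrarily small by (3).

We have $\mathbb E_QW\le1+a$ and $\mathbb E_Q(WY)\ge am'$. Also, $\mathbb E_Q|\omega_i-W_i|\le\mathbb E_Q(W1\{\pi\le b_N\})\to0$. Under $Q$, both estimators therefore converge in probability to limits above $m$. Apply Lemma 1. ∎

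*Proof of Proposition 2.* The argument is in the spirit of Kester and Kallenberg (1986). Since $V$ is bounded and takes both signs, $\mathbb E\exp\{\pm(WY-m)+\eta V\}$ has a minimizer $\eta_\pm$. Write $e^{c_\pm}$ for the minimum, and put
$$
\phi_\pm=\pm(WY-m)+\eta_\pm V-c_\pm,\qquad dP_\pm=e^{\phi_\pm}dP .
$$
The first-order condition is $\mathbb E_{P_\pm}W=1$. Hence $W\,dP_\pm$ defines a law $R_\pm\in\mathcal R$ whose observed-data law is $P_\pm$.

The difference between $\phi_\pm$ and its value at the blank is $\Delta_\pm=W(\eta_\pm\pm Y)$. It is not almost surely zero, because $Y$ is not degenerate. Thus $c_\pm=\mathrm{KL}(P\|P_\pm)>0$, and
$$
\pm(\theta_\pm-m)=\mathrm{KL}(P_\pm\|P)+c_\pm>0.
$$

The estimators $\tilde\theta_\pm=N^{-1}\sum(W_iY_i\pm\eta_\pm V_i)$ are consistent. On the error event $\{\pm(\tilde\theta_\pm-m)\le0\}$, the likelihood ratio of $P_\pm^N$ to $P^N$ is at most $e^{-Nc_\pm}$. Their exponents are therefore at least $c_\pm$.

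For small $t>0$, let $dQ_t=(1-tV)dP$. Since $\Delta_\pm=0$ at the blank and $V>0$ elsewhere,
$$
\frac{d}{dt}\mathrm{KL}(Q_t\|P_\pm)\Big|_{t=0}=\mathbb E(V\Delta_\pm)<\mathbb E\{V(e^{\Delta_\pm}-1)\}=0 .
$$
So a single $t$ gives $\mathrm{KL}(Q_t\|P_\pm)<c_\pm$ for both signs. Under $Q_t^N$, one of $\{\tilde\theta\le m\}$ and $\{\tilde\theta\ge m\}$ has probability at least $1/2$ for infinitely many $N$. Apply Lemma 1 with $P_+$ or $P_-$, respectively. ∎

### S6 Proof of Theorem 4

Absorb $\lambda$ into the $g_i$. In this proof, for every unit and $s\in[0,1]$, write
$$
x_i=\pi_iw_i(s),\qquad b_i=(s-g_i)w_i(s),\qquad c_i=(1-x_i^2)/\pi_i .
$$
Define
$$
A(s)=\sum D_ig_iw_i(s),\qquad C(s)=\sum D_ic_i,\qquad M(s)=e^{sG(s)-A(s)}=e^{-Ns}\prod e^{D_ib_i}.
$$

**A pathwise bound.** If $G(0)\le0$, then (1) gives $e^{-N\hat\theta_{\rm ELW}}\le M(0)$. If $G(0)>0$, then $N<\sum D_i/\pi_i$. Since $(sw_i)'=x_i^2/\pi_i$, it follows that $-(sG)'\le C(s)$. Therefore
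$$
1=e^{\hat sG(\hat s)}\le e^{G(1)}+\int_{\hat s}^1e^{sG(s)}C(s)\,ds .
$$
Multiply by $e^{-A(\hat s)}$ and use the fact that $A$ is non-increasing. In both cases,
$$
e^{-N\hat\theta_{\rm ELW}}\le M(0)+M(1)+\int_0^1M(s)C(s)\,ds .\tag{10}
$$

**An inequality for one unit.** Drop the subscript. Differentiation gives $\pi(1-b')=\pi(1-x)-(1-\pi)x(1-b)$. By $e^b(1-b)\le1$ and convexity of the exponential,
$$
1-\pi+\pi e^b(1-b')\ge(1-x)(1-\pi+\pi e^b)\ge(1-x)e^{\pi b}.
$$
Since $g\ge0$, we have $(1-\pi)b\le1-x$. Hence $(1+x)e^{(1-\pi)b}\le(1+x)e^{1-x}\le e$, and
$$
e^b(1-x^2)\le e\,\{1-\pi+\pi e^b(1-b')\}.\tag{11}
$$

**Part (a).** Let $m_i(s)=e^{-s}(1-\pi_i+\pi_ie^{b_i})$, so that $m=\prod m_i=\mathbb EM$. By independence and (11),
$$
\mathbb E(MC)=\sum_ie^{b_i-s}(1-x_i^2)\prod_{j\ne i}m_j\le-e\,m'(s).
$$
The expectation of the right side of (10) is thus at most
$$
m(0)+m(1)+e\{m(0)-m(1)\}\le(1+e)m(0).
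$$
Here $m(0)=\mathbb E\,e^{-N\hat\theta_{\rm IPW}}$.

**Part (b).** Put $z_i=e^{b_i-s}$. Since $\sum D_i=\sum\pi_i$, we have $M=e^{-s\sum(1-\pi_i)}\prod z_i^{D_i}$. Condition 2 gives
$$
\mathbb EM(s)\le\bar m(s):=\exp\sum_i\{\pi_i(z_i-1)-s(1-\pi_i)\}.
$$
For $t>0$, we have $tC\le\prod(1+tc_i)^{D_i}$. Put $v=\sum\pi_iz_ic_i$. Condition 2 at the point with coordinates $z_i(1+tc_i)$ gives $\mathbb E(MC)\le\bar m\,e^{tv}/t$. Taking the infimum over $t$ yields $\mathbb E(MC)\le e\,v\,\bar m$.

By (11) and $e^{-s}\le1$,
$$
v\le e\sum_i\{1-\pi_i+\pi_iz_i(1-b_i')\}=-e\,(\log\bar m)' .
$$
Thus $\mathbb E(MC)\le-e^2\bar m'$. As in part (a), (10) now gives the bound $(1+e^2)\bar m(0)$. ∎
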